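# The Limits of Pareto Invariant Risk Minimization: What Any Combination of Out-of-Distribution Objectives Can Recover

Claude

*Autonomous unpublished manuscript*

## Abstract

A relaxed objective for out-of-distribution (OOD) generalization can exclude the invariant predictor from the Pareto front. Pareto Invariant Risk Minimization repairs this, in a problem with one spurious bit, by adding a second objective. We determine how far such repairs can go. Our results cover all invariance objectives at once, for unrestricted nonlinear featurizers, when the invariant and spurious features are independent given the label.

i) Some family of invariance objectives puts the invariant predictor on the front if and only if a signed reweighting of the training data yields an environment in which the spurious feature is independent of the label. One objective, the class-wise variance of risks, is then enough. This holds for classification error with any number of classes and for every strictly proper binary loss. With $k$ spurious bits, every family fails on $2^{k-1}$ generic environments.

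ii) Any other objective that sees only the laws of features and labels can pass this barrier only by *encoding* the spurious feature. With $m$ generic environments, the representation must keep $k-\log_2 m$ bits of it, and this is sharp up to one bit.

iii) For binary labels, comparing Pareto optimal risk minimizers with one another recovers the invariant predictor whenever any such objective can. For $k$ bits it needs two environments.

## 1 Introduction

Most methods for OOD generalization add a penalty to empirical risk minimization (ERM). The penalty is meant to reject every predictor that beats the invariant one by using spurious features. Individual penalties can fail at this. IRMv1, the practical form of invariant risk minimization (IRM; Arjovsky et al., 2019), fails even with one invariant bit and one spurious bit (Kamath et al., 2021).

Chen et al. (2023) recast the problem as multi-objective optimization. They observed that an optimizer can succeed only if the invariant predictor is Pareto optimal for the chosen objectives. They proved that adding VREx (Krueger et al., 2021) to IRMv1 achieves this in the two-bit problem, and they called the combination IRMX. They also tried other combinations, with mixed results, and proposed selecting models by their objective values. Their work leads to a question about every penalty, including those not yet designed:

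> *Which OOD problems can be solved by some combination of objectives, and which objectives are needed?*

We first show that the search for better combinations ends at a single objective (Theorem 3.2). If the training environments span a *neutral* environment, in which the spurious feature is useless, then class-wise VREx suffices. If they do not, there is a model that satisfies all invariance constraints exactly and has lower training risk than the invariant predictor. In label-symmetric problems, therefore, no added invariance objective lets IRMX succeed on a new problem. Among problems with spurious bits, the two-bit problem is the only one in which two generic environments are enough.

We then allow arbitrary functions of the laws of features and labels. These include compression penalties and model selection rules. Such a criterion cannot separate a model from a *twin*, which has the same law in every training environment. A twin of the invariant model can depend on the spurious feature alone (Proposition 4.2). To exclude all twins with wrong predictions, a representation must retain almost all of the spurious feature (Theorem 4.3).

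The data nevertheless contain the answer. The invariant predictor can be computed from differences between Pareto optimal ERM solutions (Theorem 4.4). For $k$ spurious bits, this lowers the number of environments from more than $2^{k-1}$ to two.

## 2 Background and related work

**Problem setup.** The label $Y\in[K]$ has probabilities $\pi_y>0$. Binary labels are written $\pm1$. In training environment $e\in[m]$, given $Y=y$, we draw independently

$$Z\sim P_y,\qquad S\sim Q_{e,y},\qquad U\sim\mathrm{Unif}[0,1].$$

Here $Z$ is the invariant feature, $S$ is the spurious feature, and $U$ is irrelevant detail such as pixel noise. The input $X$ is an injective measurable function of $(Z,S,U)$. All spaces are standard Borel. The $P_y$ are mutually absolutely continuous, and so are the $Q_{e,y}$.

A *model* consists of a measurable featurizer $\varphi$ and a head $w$. Its predictor $f=w\circ\varphi$ takes values in the probability simplex. Because of $U$, a featurizer is any randomized function of $(Z,S)$. The *invariant predictor* is $f^*=\Pr(Y=\cdot\mid Z)$.

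A loss $\ell\ge0$, finite on the interior of the simplex, is *proper* if predicting the true label distribution minimizes it. It is *strictly proper* if that minimizer is unique. Cross-entropy and square loss are strictly proper. The classification error of $\arg\max f$ is proper. We write

$$\mathcal L_{e,y}(f)=\mathbb E_{e}[\ell(f(X),y)\mid Y=y],\qquad \mathcal L_{\rm ERM}=\frac1m\sum_{e,y}\pi_y\mathcal L_{e,y},\qquad \mathcal L^*=\mathcal L_{\rm ERM}(f^*).$$

All quantities are population values. Several results use the following condition. It holds, for example, when $Z$ is Gaussian with a common covariance and affinely independent class means.

**Assumption R.** Near the uniform vector, the law of $f^*$ dominates a positive multiple of Lebesgue measure on the simplex.

**Invariance objectives.** Call a model *exactly invariant* if $(\varphi(X),Y)$ has the same law in all training environments and $f=\Pr(Y=\cdot\mid\varphi)$. An *invariance objective* is any nonnegative function of the model that vanishes on exactly invariant models. Examples are:

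- the violation of the bi-level IRM constraint, IRMv1 and VREx;
- multi-domain calibration error;
- marginal or class-conditional feature discrepancies;
- the gap between the worst and the average environment risk;
- discrepancies between gradient statistics of the head.

The model $(Z,f^*)$ is exactly invariant. So it is Pareto optimal for ERM and a family of invariance objectives exactly when no model with all penalties zero has lower risk. We then say that $f^*$ is *on the front*.

**Guarantees for particular objectives.** Linear problems have many positive results, including those of Arjovsky et al. (2019), Rosenfeld et al. (2021) and Huh and Baidya (2022). Arjovsky (2021) gives a nonlinear family, which contains Colored MNIST, where two environments suffice for IRM. The closest negative result is by Rosenfeld et al. (2021). In a Gaussian model, they construct a nonlinear predictor that is nearly optimal for IRM and related penalties but fails under large shifts. Our results hold for arbitrary spurious distributions, use exact equalities, and come with matching sufficient conditions. Wang et al. (2026) compare objectives through low-order expansions. Gu et al. (2025) and Zhou et al. (2026) prove computational barriers, whereas ours persist with unlimited computation.

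**Reweighting and rich features.** Reading invariance as robustness to signed mixtures of environments is due to Bottou (2019) and Krueger et al. (2021). The easy direction of Theorem 3.2 is their idea, and the converse is new. Reweighting to make an *observed* spurious variable independent of the label is used by Makar et al. (2022) and Puli et al. (2022). Ahuja et al. (2021) advocate compressed representations, and Zhang et al. (2022) advocate rich ones. Theorem 4.3 shows that richness is necessary when featurizers are unrestricted and environments are few.

## 3 Limits of Combining Invariance Objectives

### 3.1 Neutral environments

**Definition 3.1.** Real weights $\lambda_{e,y}$ with $\sum_e\lambda_{e,y}=1$ are *balancing* if the signed measure

$$H=\sum_e\lambda_{e,y}Q_{e,y}$$

is the same for all $y$. The environments *span a neutral environment* if there are balancing weights with $H\ge0$.

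The weights may be negative. In the neutral environment, $S\sim H$ is independent of $(Z,Y)$, so $f^*$ minimizes its risk $\mathcal L_H$. The learner does not know the weights, since $S$ is unobserved. The following objective does not need them:

$$\mathcal L_{\rm cVREx}(f)=\sum_y\pi_y\operatorname{Var}_{e}\big(\mathcal L_{e,y}(f)\big).$$

Here $e$ is uniform on $[m]$, and the value is $\infty$ if some risk is infinite. This is VREx applied within each class, a close relative of the penalty of Huh and Baidya (2022).

### 3.2 One objective is complete

**Theorem 3.2.**

(a) *Suppose the environments span a neutral environment. Then, for every proper loss, $f^*$ is on the front of $(\mathcal L_{\rm ERM},\mathcal L_{\rm cVREx})$. Moreover, for $\Lambda>0$, every $f$ with $\mathcal L_{\rm ERM}(f)+\Lambda\mathcal L_{\rm cVREx}(f)\le\mathcal L^*$ satisfies*

$$0\le \mathcal L_H(f)-\mathcal L^*\le\frac{\kappa^2}{4\Lambda},\qquad \kappa^2=m\sum_{e,y}\pi_y\Big(\lambda_{e,y}-\frac1m\Big)^2.$$

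(b) *Suppose they do not, and Assumption R holds. Let the loss be classification error, or let $K=2$ and the loss be strictly proper. Then some exactly invariant model has risk strictly below $\mathcal L^*$ in every training environment. It dominates $f^*$ for all families of invariance objectives simultaneously.*

(c) *For cross-entropy and any $K$, the conclusion of (b) holds under Assumption R if there are no balancing weights.*

For the losses in (b), three statements are therefore equivalent:

1. Some family of invariance objectives, finite or infinite, puts $f^*$ on the front.
2. Class-wise VREx alone puts $f^*$ on the front.
3. The environments span a neutral environment.

When these hold, plain linear weighting approaches the optimal neutral risk as $\Lambda\to\infty$.

Part (c) is a converse to the extrapolation account of invariance. Balancing weights make $f^*$ a stationary point of the reweighted cross-entropy, because its derivative in a bounded logit direction $d$ is

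$$\int\mathbb E\langle f^*(Z)-\mathbf e_Y,\,d(Z,s,U)\rangle\,H(ds)=0.$$

So invariance objectives can put $f^*$ on the front only if it is already stationary for a signed reweighting of ERM.

**Idea of the proof.** Without a neutral environment, duality gives functions $u_y(s)$ with $\sum_yu_y\ge1$, each having mean zero in class $y$ of every environment. We degrade $Z$ in a way that depends on $s$, changing its law in class $y$ in proportion to $u_y(s)$. For each fixed $s$ this loses information. Yet averaging over $s$ within a class cancels the change, so no training environment shows it. This slack pays for a strict improvement that all training environments show equally. The proof is in Appendix B.2.

## 4 Beyond Invariance Objectives

### 4.1 Twins

One might add objectives that do not vanish on invariant models, or rely on model selection. The next definition covers both.

**Definition 4.1.** The *profile* of $\varphi$ is the list of laws of $(\varphi(X),Y)$ in the training environments. A *twin* of $\varphi$ is a featurizer with the same profile. A model $(\varphi,w)$ *certifies* $f^*$ if $w\circ\varphi'=f^*$ almost surely for every twin $\varphi'$.

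Every objective listed in Section 2 depends only on the head and the profile. So do penalties on feature variance, feature entropy or logit size, and validation metrics on the training environments. Any weighting, preference or selection rule built from these accepts a model only if it accepts all its twins. Thus a rule whose solutions all predict $f^*$ can accept only certifying models.

Call a model *spurious-free* if $\varphi$ is a function of $(Z,U)$. In the *$k$-bit model*, labels are binary and $S\in\{\pm1\}^k$. Its coordinates are independent given $Y$, with $\Pr_e(S_j\ne Y\mid Y)=\beta_{e,j}\in(0,1)$.

**Proposition 4.2.** *Let $K=2$.*

(a) *Under Assumption R, if the environments span no neutral environment, then no spurious-free model certifies $f^*$.*

(b) *Consider the $k$-bit model with balanced labels. Let $\Delta$ be the least squared Euclidean distance among the $2m$ vectors $\beta_e,\ \mathbf 1-\beta_e$, and put $\delta=2me^{-\Delta/2}$. Suppose $\delta<1/2$ and both entries of $f^*$ are always at least $\delta$. Then every spurious-free model predicting $f^*$ has a twin that depends only on $(S,U)$. In the reversed environment $\mathbf 1-\beta_1$, the twin's error equals the accuracy of $f^*$.*

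*If the $\beta_{e,j}$ are i.i.d. in $(0,1/2)$ with variance $\sigma^2>0$, and $m\le e^{\sigma^4k/2}$, then $\delta\le2e^{-\sigma^2k/4}$ with probability at least $1-2e^{-\sigma^4k}$.*

For example, let $Z$ be a bit that agrees with $Y$ with probability $0.9$, and let $k$ be large. Then $f^*$ has test accuracy 90% and its twin has test accuracy 10%. The two agree exactly in every metric on exponentially many training environments.

### 4.2 How much spurious information must be kept

Let $S$ take $N$ values, with probabilities $q_{e,y}(s)$. The environments are in *general position* if every square submatrix of the $mK\times N$ matrix $(q_{e,y}(s))$ is nonsingular. We measure the spurious information in $\varphi$ by

$$\mathrm{Inf}(\varphi)=I(S;\varphi(X)\mid Z),$$

in bits, with $S$ drawn uniformly and independently of $(Z,U)$. Spurious-free models have $\mathrm{Inf}(\varphi)=0$.

**Theorem 4.3.** *Suppose the law of $f^*$ has no atoms, $2\le m\le N$, and the environments are in general position. Every model that certifies $f^*$ satisfies*

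$$\mathrm{Inf}(\varphi)\ \ge\ \log_2\frac{N}{mK-1}.$$

*In fact, $\varphi(X)$ and $Z$ determine $S$ up to a list of at most $mK-1$ values. Conversely, some certifying model has $\mathrm{Inf}(\varphi)\le\log_2\lceil N/m\rceil$.*

For $k$ spurious bits and binary labels, the least information that must be kept is thus within one bit of $k-\log_2m$. Doubling the number of environments allows the representation to forget about one more bit.

The lower bound needs neither conditional independence nor a fixed law of $Z$. It uses only that, for almost every $z$, any $mK$ of the density vectors $(p_e(z,s\mid y))_{e,y}$ indexed by $s$ are linearly independent. The proof is in Appendix B.4.

### 4.3 Recovery from the Pareto set

The construction in Theorem 4.3 is tailored to the instance. We now give one procedure for all binary instances. It uses the logistic loss of a real-valued score.

1. For each pair $e,e'$, let $F_{e,e'}$ minimize $\mathcal L_{e,+}+\mathcal L_{e',-}$. These scores are Pareto optimal for the $2m$ class-wise risks.
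2. Collect their differences in the vector $T=(F_{e,e'}-F_{1,1})_{e,e'}$.
3. Let $G$ minimize $\mathcal L_{1,+}+\mathcal L_{1,-}$ among functions of $T$.
4. Return $\widehat F=F_{1,1}-G+\log(\pi_+/\pi_-)$.

The invariant feature cancels in $T$. So the procedure learns the spurious feature and then subtracts its contribution. Contrasting environments to expose latent variables is an established idea (Hyvärinen and Morioka, 2016; Bao et al., 2022). So is factoring out the logits of a bias-only model (Clark et al., 2019). The new point is that this combination is as strong as any objective.

**Theorem 4.4.** *Let $K=2$, and suppose the log-odds of $f^*$ have a positive density on $\mathbb R$. The following are equivalent.*

1. *Some model certifies $f^*$.*
2. *The spurious log-odds $\psi=\log(dQ_{1,+}/dQ_{1,-})$ are a function of $T$.*
3. *$\widehat F$ equals the log-odds of $f^*$.*

*The implications $2\Leftrightarrow3\Rightarrow1$ need no density assumption.*

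## 5 Consequences for the Standard Models

A binary problem is *symmetric* if one measurable involution carries $Q_{e,+}$ to $Q_{e,-}$ for all $e$. The $k$-bit model is symmetric. So is the model of Rosenfeld et al. (2021), in which

$$P_y=\mathcal N(y\mu_c,\sigma_c^2I),\quad \mu_c\neq0,\qquad Q_{e,y}=\mathcal N(y\mu_e,\sigma_e^2I_d).$$

There, any coordinate of $Z$ orthogonal to $\mu_c$ supplies the noise $U$.

**Corollary 5.1.** *Let the loss be strictly proper.*

(a) *In a symmetric problem satisfying Assumption R, VREx alone puts $f^*$ on the front whenever any family of invariance objectives does. Hence so does IRMX.*

(b) *In the $k$-bit model, almost every choice of flip probabilities is in general position. For such a choice and any law of $Z$:*

- *no family of invariance objectives puts $f^*$ on the front if $m\le2^{k-1}$;*
- *VREx puts it on the front if $m\ge2^k$;*
- *the procedure of Section 4.3 recovers it if $m\ge2$.*

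(c) *In the Gaussian model, some family of invariance objectives puts $f^*$ on the front if and only if $(\mu_e,\sigma_e)=(-\mu_{e'},\sigma_{e'})$ for some $e,e'$, possibly equal. If the $2m$ laws $Q_{e,y}$ are distinct, every certifying model has $I(S;\varphi(X)\mid Z)=\infty$ in each training environment. With a common variance, the procedure of Section 4.3 recovers $f^*$ from $d+1$ affinely independent means.*

The success of IRMX proved by Chen et al. (2023) corresponds to $k=1$ and $m=2$. For generic parameters, the results are as follows.

| | $k$ spurious bits | Gaussian, common variance |
|---|---|---|
| Environments needed by the best invariance objectives | more than $2^{k-1}$, at most $2^k$ | no finite number suffices |
| Spurious information needed to certify an atomless $f^*$ | $k-\log_2m\pm1$ bits | infinite |
| Environments sufficient for Section 4.3 | $2$ | $d+1$ |

## 6 Conclusion

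For unrestricted featurizers, combining invariance objectives puts the invariant predictor on the Pareto front only when a signed reweighting already removes the spurious correlation. Beyond that point, a guarantee must come from restricting the model or from representing the spurious feature. The Pareto set of the ordinary risks provides such a representation.

# Appendix

## A Limitations and Future Directions

All results concern population objectives and unrestricted featurizers. A restricted architecture, or the implicit bias of an optimizer, can succeed where objectives alone cannot. The noise $U$ also matters, since on a finite input space with no noise the randomized models constructed here need not exist.

For cross-entropy with $K\ge3$, Theorem 3.2 leaves open the case in which balancing weights exist but none gives $H\ge0$.

Theorems 4.3 and 4.4 concern exact identification. The twin behind Theorem 4.3 may be close to $f^*$, and we prove a large test error only under the conditions of Proposition 4.2(b). We give no sample complexity for Section 4.3, which may be badly conditioned when $m=2$ and $k$ is large.

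## B Theoretical Discussions

Splitting $U$ into independent uniform variables supplies all the randomness used below. Any featurizer whose joint law with $Y$ does not depend on $e$ becomes an exactly invariant model when given its posterior as the head.

### B.1 Two lemmas

The first lemma is a theorem of the alternative of Stiemke's type.

**Lemma 1.** *If the environments span no neutral environment, there are bounded measurable functions $u_1,\dots,u_K$ with*

$$\int u_y\,dQ_{e,y}=0\quad\text{for all }e,y,\qquad\qquad \sum_yu_y\ge1.$$

*If there are no balancing weights, we can take $\sum_yu_y=1$.*

*Proof.* Let $V_y=\operatorname{span}\{Q_{e,y}:e\in[m]\}$, $V=\sum_yV_y$ and $W=\bigcap_yV_y$. Balancing weights correspond to elements of $W$ with total mass one.

Bounded functions separate signed measures, so they realize every linear functional on the finite-dimensional space $V$. In $V^*$ we have $W^\perp=\sum_yV_y^\perp$. Hence, if a bounded $u$ annihilates $W$, there are bounded $u_y$ annihilating $V_y$ such that $u-\sum_yu_y$ annihilates $V$. Adding this difference to $u_1$ gives $u=\sum_yu_y$.

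If there are no balancing weights, every element of $W$ has mass zero, and we take $u=1$.

If there is no neutral environment, $W$ contains no nonzero nonnegative measure. Consider the convex cone in $W^*$ induced by nonnegative bounded functions. If it were not all of $W^*$, it would lie in a closed half-space. Some nonzero $h\in W$ would then integrate every nonnegative bounded function to a nonnegative number, so $h\ge0$, a contradiction. Hence some $u_0\ge0$ induces the same functional on $W$ as the constant $-1$. Take $u=1+u_0$. ∎

Fix $B\ge1$ with $|u_y|\le B$ for all $y$. Call a tuple of measures $(\nu_y)_y$ *attainable* if some randomized function $\Phi$ of $Z$ satisfies $\Pr(\Phi\in\cdot\,,Y=y)=\nu_y$ for all $y$.

**Lemma 2.** *Let $\nu_y(a_y)$ be signed measures that depend affinely on $a_y\in\mathbb R$. Suppose $(\nu_y(a_y))_y$ is attainable at every vertex $a$ of a polytope $\mathcal P\subset\mathbb R^K$. Let $s\mapsto a(s)\in\mathcal P$ be measurable, with $\int a_y\,dQ_{e,y}=\bar a_y$ for all $e,y$. Then some featurizer satisfies*

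$$\Pr_e(\varphi\in\cdot\,,Y=y)=\nu_y(\bar a_y)\quad\text{for all }e,y.$$

*Proof.* Triangulate $\mathcal P$ to write $a(s)$ measurably as a convex combination of vertices. On input $(z,s)$, choose a vertex with these probabilities and apply its randomized function to $z$. Since $Z$ and $S$ are independent given $Y$, the output given $S=s$ and $Y=y$ has law $\nu_y(a_y(s))/\pi_y$. Integrate against $Q_{e,y}$. ∎

The point $\bar a$ need not lie in $\mathcal P$, because its coordinates are averages under different laws. This is how a model can appear more informative than $Z$.

### B.2 Proof for Theorem 3.2

**Part (a).** Let $f$ have finite training risks, and let $\bar{\mathcal L}_y$ be the mean of $\mathcal L_{e,y}$ over $e$. Then $\mathcal L_H=\sum_{e,y}\pi_y\lambda_{e,y}\mathcal L_{e,y}$, and Cauchy–Schwarz gives

$$\mathcal L_H-\mathcal L_{\rm ERM}=\sum_{e,y}\pi_y\Big(\lambda_{e,y}-\frac1m\Big)(\mathcal L_{e,y}-\bar{\mathcal L}_y)\le\kappa\sqrt{\mathcal L_{\rm cVREx}}.$$

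In the neutral environment $f^*$ is the posterior given $X$, so $\mathcal L_H(f)\ge\mathcal L^*$. Thus a zero penalty forces $\mathcal L_{\rm ERM}(f)\ge\mathcal L^*$. The last claim follows from $\kappa x-\Lambda x^2\le\kappa^2/(4\Lambda)$.

**Part (b), classification error.** Let $\mathcal C$ be the convex set of matrices $C_{yj}=\Pr(Y=y,\widehat Y=j)$, where $\widehat Y$ ranges over randomized classifiers of $Z$. It lies in the affine space $\mathcal A$ of matrices with row sums $\pi_y$. Let $C^*$ be the matrix of $\arg\max f^*$.

*Step 1. Every linear functional maximized over $\mathcal C$ at $C^*$ equals $c\operatorname{tr}C+\text{const}$ on $\mathcal A$, with $c\ge0$.*

Write the functional as $\langle M,C\rangle=\mathbb E\langle M_{\widehat Y},f^*\rangle$, where $M_j$ is column $j$ of $M$. Optimality means that $\arg\max f^*$ almost surely maximizes $j\mapsto\langle M_j,f^*\rangle$. By Assumption R and continuity, for every $p$ near the uniform vector, every largest coordinate of $p$ maximizes $j\mapsto\langle M_j,p\rangle$.

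So $M_i-M_j$ annihilates all nearby $p$ with $p_i=p_j=\max_l p_l$. These points span the hyperplane $\{p_i=p_j\}$. Hence $M_i-M_j=c_{ij}(\mathbf e_i-\mathbf e_j)$ with $c_{ij}=c_{ji}\ge0$. Summing around any triangle $i,j,l$ gives $c_{ij}=c_{jl}=c_{li}$. Thus $M_j=c\,\mathbf e_j+M_0$ for a fixed vector $M_0$, which proves Step 1.

*Step 2. If $D$ has zero row sums and $\operatorname{tr}D<0$, then $C^*+\epsilon D\in\mathcal C$ for all small $\epsilon>0$.*

Otherwise, by convexity, the open ray $\{C^*+\epsilon D:\epsilon>0\}$ misses $\mathcal C$. Separate the two within $\mathcal A$. This gives a functional that is nonconstant on $\mathcal A$, maximized over $\mathcal C$ at $C^*$, and nondecreasing along $D$. That contradicts Step 1.

*Step 3.* Let $D(a)$ have row $y$ equal to $a_y(\mathbf e_y-\mathbf e_{y+1})$, with indices modulo $K$. Its trace is $\sum_ya_y$. Put

$$\mathcal P=\Big\{a:\ \|a\|_\infty\le B+1,\ \sum_ya_y\le-\tfrac12\Big\},\qquad a_y(s)=\frac1{2K}-u_y(s).$$

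By Lemma 1, $a(s)\in\mathcal P$ and $\bar a_y=1/(2K)$. By Step 2, a single $\epsilon>0$ makes $C^*+\epsilon D(a)$ attainable at all vertices of $\mathcal P$. Lemma 2 gives a classifier whose matrix is $C^*+\epsilon D(\bar a)$ in every training environment. Its accuracy is $\operatorname{tr}C^*+\epsilon/2$. Use its output as the featurizer. The posterior head is at least as accurate.

**Part (b), binary losses.** We use a jump that satisfies detailed balance in all environments and both classes at once.

Let $\rho=dP_+/dP_-$. By Assumption R, the support of $\rho(Z)$ has a non-isolated point $\rho_0>0$. Put

$$A=\Big\{z:\Big|\frac{\rho(z)}{\rho_0}-1\Big|\le\frac1{2B}\Big\},\qquad h(z',s)=u_+(s)+\frac{\rho(z')}{\rho_0}\,u_-(s).$$

By Lemma 1, $1/2\le h(z',s)\le3B$ for $z'\in A$. The function $\rho$ is not almost surely constant on $A$. So a small positive multiple $\eta$ of $\rho-\mathbb E_{P_-}[\rho\mid A]$ satisfies

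$$|\eta|\le\tfrac12\ \text{ on }A,\qquad\int_A\eta\,dP_-=0,\qquad c:=\int_A\eta\,dP_+>0.$$

Let $\epsilon=1/(3B)$, and define an output $(Z',J)$ with $J\in\{\pm1\}$. From an input $(z,s)$ with $z\in A$, jump to $(z',j)\in A\times\{\pm1\}$ according to the sub-probability measure

$$\frac\epsilon2\,\big(h(z',s)+j\,\eta(z)\big)\,P_-(dz').$$

If no jump occurs, or if $z\notin A$, output $z$ and a fair sign.

Sum over $j$ and average over $S$. In environment $e$, the flow from $z$ to $z'$ has density with respect to $P_-\otimes P_-$ equal to

$$\frac{\epsilon\,\rho(z)\rho(z')}{\rho_0}\int u_-\,dQ_{e,+}\quad\text{in class }+,\qquad\qquad \epsilon\int u_+\,dQ_{e,-}\quad\text{in class }-.$$

Both expressions are symmetric in $(z,z')$. Therefore

$$Z'\mid Y=y\ \sim\ P_y\quad\text{in every training environment.}\tag{1}$$

Only the term $j\eta(z)$ is odd in $j$. So the density of $(Z',J)$, with respect to $P_-$ and counting measure, is

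$$\tfrac12\big(\rho(z')+\epsilon c\,j\,\mathbf 1_A(z')\big)\quad\text{in class }+,\qquad\qquad\tfrac12\quad\text{in class }-.$$

Neither depends on $e$. By (1), the predictor $f^*(Z')$ has risk $\mathcal L^*$. On $\{Z'\in A\}$ it differs from the posterior given $(Z',J)$. That posterior therefore has strictly smaller risk for every strictly proper loss.

**Part (c).** We use the following theorem of Blackwell (1953). For a continuous, convex, positively homogeneous $\Psi$ on $\mathbb R_+^K$, put

$$I_\Psi(\nu)=\int\Psi\Big(\frac{d\nu_1}{d\omega},\dots,\frac{d\nu_K}{d\omega}\Big)d\omega,$$

where $\omega$ is any dominating measure. A tuple of nonnegative measures with masses $\pi_y$ is attainable if and only if $I_\Psi(\nu)\le\mathbb E\Psi(f^*)$ for all such $\Psi$.

*Step 1: a family of tuples.* Let $O$ be a small open ball in $\mathbb R^K$, centred at the uniform vector $x_0$, with closure in the open orthant. The radial projection of the measure $\|x\|_1\,dx$ on $O$ has a bounded density on the simplex, supported near $x_0$. By Assumption R, there are $c>0$ and a measure $\mu_0\ge0$ on the simplex such that

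$$\mathbb E\Psi(f^*)=\int\Psi\,d\mu_0+2c\int_O\Psi(x)\,dx$$

for every continuous, positively homogeneous $\Psi$.

Fix a nonzero $\chi\ge0$ in $C_c^\infty(O)$. Put $\chi_y=(\prod_{j\ne y}\partial_j)\chi$, and let $\xi_a=(a_y\chi_y)_y$. Then

$$\int\xi_a\,dx=0,\qquad\operatorname{div}\xi_a=\Big(\sum_ya_y\Big)\,\partial_1\cdots\partial_K\chi .$$

Let $\mathcal P=\{a:\|a\|_\infty\le B+1,\ \sum_ya_y=0\}$. For $a\in\mathcal P$ and small $\epsilon$, the map $x\mapsto x+\epsilon\xi_a(x)$ is a diffeomorphism of $O$ with Jacobian $1+O(\epsilon^2)$. So there is a constant $C_0$, independent of $a$ and $\epsilon$, such that the image of Lebesgue measure has density within $C_0\epsilon^2$ of $1$.

Define $\nu_y(a_y)$ on the disjoint union of the simplex, two copies of $O$, and one point. On these four parts it equals

$$x_y\,\mu_0(dx),\qquad c\,(x_y+\epsilon a_y\chi_y(x))\,dx,\qquad c\,(1-C_0\epsilon^2)\,x_y\,dx,\qquad c\,C_0\epsilon^2|O|\,x_{0,y}.$$

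It is affine in $a_y$ and has mass $\pi_y$. It is nonnegative for $|a_y|\le B+1$ and small $\epsilon$. Directly from the definition,

$$I_\Psi(\nu(a))-\mathbb E\Psi(f^*)=c\int_O\big[\Psi(x+\epsilon\xi_a)-\Psi(x)\big]dx-c\,C_0\epsilon^2\int_O\big[\Psi(x)-\Psi(x_0)\big]dx.\tag{2}$$

*Step 2: the tuples are attainable on $\mathcal P$.* Both integrals in (2) vanish for affine functions. In evaluating them, we may subtract a supporting affine function at $x_0$ and assume $\Psi\ge0$ and $\Psi(x_0)=0$. For $a\in\mathcal P$, a change of variables then bounds the first integral by $C_0\epsilon^2\int_O\Psi$. So (2) is at most zero, and Blackwell's theorem applies.

*Step 3: the average is more informative than $Z$.* Take $a_y(s)=1/K-u_y(s)$, with $\sum_yu_y=1$ from Lemma 1. Then $a(s)\in\mathcal P$. Lemma 2 gives a featurizer with law $\nu(\bar a)$ in every training environment, where $\bar a_y=1/K$.

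Let $\Psi(x)=\sum_yx_y\log x_y-\|x\|_1\log\|x\|_1$. Then $-I_\Psi$ is the cross-entropy risk of the posterior head, and

$$\partial_1\cdots\partial_K\Psi=(-1)^{K-1}(K-2)!\,\|x\|_1^{1-K}.$$

Expand (2) at $\bar a$ and integrate by parts $K-1$ times. The reduction in risk is

$$\frac{c\epsilon}K\sum_y\int_O\chi_y\,\partial_y\Psi\,dx+O(\epsilon^2)=c\epsilon\,(K-2)!\int_O\frac{\chi(x)}{\|x\|_1^{K-1}}\,dx+O(\epsilon^2).$$

This is positive for small $\epsilon$. ∎

### B.3 Proof for Proposition 4.2

**Part (a).** Let a spurious-free model predict $f^*$. Apply its featurizer, with fresh noise, to the variable $Z'$ from the binary construction above. By (1), the result is a twin, and it predicts $f^*(Z')$. Within $A$, jumps have density at least $\epsilon/2$, and $\rho$ is not constant on $A$. So $f^*(Z')\ne f^*(Z)$ with positive probability.

**Part (b).** Call $g=(e,y)$ a *group*, and let $\widehat g(S)$ be its maximum likelihood estimate. The Bhattacharyya coefficient of Bernoulli laws with parameters $a,b$ is at most $\sqrt{1-(a-b)^2}\le e^{-(a-b)^2/2}$. It is multiplicative over coordinates. Hence

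$$Q_g(\widehat g\ne g)\le\sum_{g'\ne g}\sum_s\sqrt{q_g(s)q_{g'}(s)}\le\delta .$$

The matrix $M_{gg'}=Q_g(\widehat g=g')$ therefore satisfies $\|I-M\|_{\infty\to\infty}\le2\delta$. So it is invertible, with $\|M^{-1}\|_{\infty\to\infty}\le(1-2\delta)^{-1}$.

Let $\mathbf y$ be the vector of group labels, and put $\tau=(1-2\delta)M^{-1}\mathbf y\in[-1,1]^{2m}$. Draw a sign $J$ with mean $\tau_{\widehat g(S)}$. In every group, $J\ne Y$ has probability exactly $\delta$. Given $J=j$, draw

$$Z'\sim\frac{(1-\delta)P_j-\delta P_{-j}}{1-2\delta}.$$

The bound on $f^*$ makes this a probability measure. Averaging over $J$ gives $Z'\mid Y=y\sim P_y$ in every training environment. So applying the featurizer to $Z'$ gives a twin that never uses $Z$.

In the reversed environment, $S\mid Y=y\sim Q_{1,-y}$, so $Z'\mid Y=y\sim P_{-y}$. With balanced labels, this exchanges error and accuracy.

For the last claim, each of the at most $2m^2$ squared distances is a sum of $k$ independent $[0,1]$ variables with mean at least $2\sigma^2$. By Hoeffding's inequality, $\Delta\ge\sigma^2k$ except with probability $2m^2e^{-2\sigma^4k}\le2e^{-\sigma^4k}$. In that case, $\delta\le2e^{-(\sigma^2-\sigma^4)k/2}\le2e^{-\sigma^2k/4}$. ∎

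### B.4 Proof for Theorem 4.3

Let $\mathbb P_g$ be the law of $X$ in group $g=(e,y)$. Let $\bar{\mathbb P}$ be the average of these laws, with expectation $\bar{\mathbb E}$. Define the probability vector $v=v(Z,S)$ by

$$v_g=\frac1{mK}\frac{d\mathbb P_g}{d\bar{\mathbb P}}.$$

Two featurizers are twins exactly when they give the same vector measure $\bar{\mathbb E}[v\,\mathbf 1\{\varphi\in\cdot\}]$. The next lemma uses a regeneration step in the style of Nummelin (1978).

**Lemma 3.** *If the law of $f^*$ has no atoms and $(\varphi,w)$ certifies $f^*$, then $\Sigma(\varphi)=\bar{\mathbb E}[vv^\top\mid\varphi]$ is almost surely singular.*

*Proof.* Suppose not. Let $\mu$ be the law of $\varphi$ under $\bar{\mathbb P}$, and put $\bar v(r)=\bar{\mathbb E}[v\mid\varphi=r]=\Sigma(r)\mathbf 1$. For some $\sigma>0$, the set $\{\Sigma\succeq\sigma I\}$ has positive measure. Cover the simplex by finitely many balls of radius $\sigma/2$. This gives a set $A$ with $\mu(A)>0$ and a vector $v_0$ such that

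$$\Sigma(r)\succeq\sigma I,\qquad\|\bar v(r)-v_0\|_2\le\sigma/2\qquad\text{for all }r\in A.$$

When $\varphi=r\in A$, replace it by an independent draw from $\mu(\cdot\mid A)$ with probability

$$p=\tfrac12\,v^\top\Sigma(r)^{-1}v_0=\tfrac12+\tfrac12\,v^\top\Sigma(r)^{-1}\big(v_0-\bar v(r)\big).$$

Since $\|v\|_2\le1$, we have $p\in[1/4,3/4]$. The vector measure removed is

$$\bar{\mathbb E}[vp\mid\varphi=r]\,\mathbf 1_A(r)\,\mu(dr)=\tfrac12v_0\,\mathbf 1_A(r)\,\mu(dr).$$

The vector measure added is $\tfrac12v_0\,\mu(A)\,\mu(dr\mid A)$, which is the same. So the result is a twin.

The law of $w$ under $\mu(\cdot\mid A)$ has no atoms. Hence a replacement changes the prediction almost surely, which contradicts certification. ∎

**Lower bound.** Let $\Pi(r)$ be the orthogonal projection onto the kernel of $\Sigma(r)$. Then

$$\bar{\mathbb E}\big[\|\Pi(\varphi)v\|^2\mid\varphi\big]=\operatorname{tr}\big(\Pi(\varphi)\Sigma(\varphi)\big)=0.$$

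So, almost surely,

$$S\in\{s:\ v(Z,s)\in\operatorname{range}\Sigma(\varphi)\}.\tag{3}$$

By Lemma 3, this range is a proper subspace of $\mathbb R^{mK}$. Also $v(z,s)$ is proportional to $(p_y(z)q_{e,y}(s))_{e,y}$, where the densities $p_y(z)$ are positive. By general position, any $mK$ of these vectors with the same $z$ are linearly independent. So the list in (3) has at most $mK-1$ elements.

This remains true when $S$ is uniform and independent of $(Z,U)$, because that law is absolutely continuous with respect to $\bar{\mathbb P}$. The entropy of $S$ given $(\varphi,Z)$ is then at most $\log_2(mK-1)$. Its entropy given $Z$ is $\log_2N$. The bound follows.

**Upper bound.** By general position, the ratio $\gamma(s)=q_{2,1}(s)/q_{1,1}(s)$ is injective. Sort the values of $S$ by $\gamma$, and cut them into $\lceil N/m\rceil$ consecutive blocks of size at most $m$. Let $b(s)$ be the block index. Take $\varphi=(f^*,b(S))$, and let $w$ return the first component. Then $\mathrm{Inf}(\varphi)\le\log_2\lceil N/m\rceil$.

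Let $(f',b')$ be a twin. We first show that $b'=b(S)$, by the Neyman–Pearson argument. Choose $c$ strictly between the ratios in blocks $j-1$ and $j$. Since $d\mathbb P_{2,1}/d\mathbb P_{1,1}=\gamma(S)$, equality of profiles gives

$$\mathbb E_{1,1}\Big[\big(\mathbf 1\{b(S)\ge j\}-\mathbf 1\{b'\ge j\}\big)\big(\gamma(S)-c\big)\Big]=0.$$

The integrand is nonnegative, and it is positive wherever the indicators differ. This holds for every $j\ge2$, so $b'=b(S)$ almost surely.

Now fix a block $j$. By general position, there are weights $c_{e,y}$ with $\sum_ec_{e,y}q_{e,y}(s)=1$ for all $y$ and all $s$ in the block. For the square loss,

$$\sum_{e,y}\pi_yc_{e,y}\,\mathbb E_{e,y}\big[\ell(f',y)\mathbf 1\{b'=j\}\big]=\sum_{s:\,b(s)=j}\mathbb E\,\ell\big(f'(Z,s,U),Y\big).$$

The left side depends only on the profile, so it equals its value for $f^*$. Each term on the right is uniquely minimized by $f^*$. Hence $f'=f^*$ almost surely. ∎

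### B.5 Proof for Theorem 4.4

Let $t=\log(dP_+/dP_-)$, so that the log-odds of $f^*$ are $t+\log(\pi_+/\pi_-)$. Pointwise minimization of the logistic loss gives

$$F_{e,e'}=\log\frac{v_{e,+}}{v_{e',-}}=t(Z)+\log\frac{dQ_{e,+}}{dQ_{e',-}}(S).$$

Thus $T$ is a function of $S$, and $v$ and $(F_{1,1},T)$ determine each other. Likewise, $G=\log\mathbb E_{1,-}[e^\psi\mid T]$.

**$2\Leftrightarrow3$.** We have $F_{1,1}-G=t+\psi-G$. Moreover, $\psi=G$ exactly when $\psi$ is a function of $T$.

**$3\Rightarrow1$.** Here $f^*$ is a function of $v$, so take $\varphi=v$. Any twin $\varphi'$ satisfies

$$\bar{\mathbb E}\|\varphi'\|^2=\bar{\mathbb E}\|v\|^2,\qquad\bar{\mathbb E}\langle\varphi',v\rangle=\frac1{mK}\sum_g\mathbb E_g\varphi'_g=\bar{\mathbb E}\|v\|^2.$$

Hence $\bar{\mathbb E}\|\varphi'-v\|^2=0$.

**$1\Rightarrow2$.** Draw $(Z',S')$ from the conditional law of $(Z,S)$ given $v$ under $\bar{\mathbb P}$. Every density $d\mathbb P_g/d\bar{\mathbb P}$ is a function of $v$, so this resampling preserves the law of every group. Applying a certifying featurizer to $(Z',S')$ therefore gives a twin. It follows that $t(Z')=t(Z)$ almost surely.

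These two variables are conditionally i.i.d. given $v$, so $t$ is a function of $v$. Hence $\psi=F_{1,1}-t=\Gamma(F_{1,1},T)$ for some measurable $\Gamma$.

Under $\mathbb P_{1,+}$, the variable $t(Z)$ is independent of $S$, and its law is equivalent to Lebesgue measure. So for almost every $s$, we have $\Gamma(x,T(s))=\psi(s)$ for Lebesgue-almost every $x$. Therefore

$$\psi(s)=\int_0^1\Gamma(x,T(s))\,dx,$$

which is a function of $T(s)$. ∎

### B.6 Proof for Corollary 5.1

**Part (a).** If some family works, Theorem 3.2(b) gives

$$H=\sum_e\lambda_{e,+}Q_{e,+}=\sum_e\lambda_{e,-}Q_{e,-}\ge0.$$

Let $H'$ be the image of $H$ under the involution, and put $\lambda_e=(\lambda_{e,+}+\lambda_{e,-})/2$. Then $\sum_e\lambda_eQ_{e,y}=(H+H')/2$ for both labels. So the risk in this neutral environment is an affine combination of the environment risks. If VREx vanishes, that risk equals $\mathcal L_{\rm ERM}$, which is therefore at least $\mathcal L^*$. Adding IRMv1 only shrinks the set of models with zero penalties.

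**Part (b).** Up to positive row factors, $q_{e,y}(s)=\exp(y\langle\theta_e,s\rangle)$, where $\theta_{e,j}=\frac12\log\frac{1-\beta_{e,j}}{\beta_{e,j}}$. Each minor of this matrix is analytic in $\theta$.

Take $\theta_i=i\cdot(1,2,\dots,2^{k-1})$ for $i\in[m]$. Each minor then has the form $\det(\exp(a_ib_j))$, with distinct $a_i$ and distinct $b_j$. This is nonzero, because a nontrivial combination of $n$ real exponentials has at most $n-1$ real zeros. So every minor is nonzero almost everywhere.

If $m\le2^{k-1}$, the $2m$ rows are linearly independent. Hence some function $\tau$ with values in $[-1,1]$ satisfies $\int\tau\,dQ_{e,y}=cy$ for all $e,y$, where $0<c<1$. Draw a sign $J$ with mean $\tau(S)$. The law of $(Z,J,Y)$ does not depend on $e$. Its posterior log-odds differ from those of $f^*$ by $J\log\frac{1+c}{1-c}$, so its risk is strictly below $\mathcal L^*$.

If $m\ge2^k$, the rows of each class span all measures on $\{\pm1\}^k$. The uniform law then gives a neutral environment, and the symmetrization in (a) applies.

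If $m\ge2$, the component $\log(q_{2,+}/q_{1,+})$ of $T$ is injective. So $T$ determines $S$, and the implication $2\Rightarrow3$ of Theorem 4.4 applies.

**Part (c).** Distinct Gaussian laws are linearly independent (Yakowitz and Spragins, 1968). So the spans of the $Q_{e,+}$ and of the $Q_{e,-}$ meet nontrivially exactly when $Q_{e,+}=Q_{e',-}$ for some $e,e'$. In that case the common law gives a neutral environment. Theorem 3.2 proves the first claim.

Suppose all $2m$ laws are distinct. By Lemma 3, the set in (3) lies in the zero set of a nontrivial linear combination of their densities. This combination is analytic, so its zero set is Lebesgue-null. The law of $S$ given $(\varphi,Z)$ is therefore singular, while its law given $Z$ has a density. Hence $I(S;\varphi\mid Z)=\infty$.

With a common variance, $T$ determines $\langle\mu_e-\mu_1,S\rangle$ for every $e$. For $d+1$ affinely independent means it determines $S$, and Theorem 4.4 applies. ∎
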